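# A Short and Elementary Proof of the Guarantees of BMR Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Bend, Mix and Release* (BMR) smoothing of Scaman, Dos Santos, Barlier and Colin is as smooth as randomized smoothing, with an approximation error bound that is smaller by a factor of order up to $\sqrt d$. This note gives a short proof of this guarantee, with the original constants. We show that the curvature bound and the error bound come from the same integration by parts: used in one direction, it gives the first, and summed over the $d$ coordinates, it gives the second. The Cauchy–Schwarz inequality replaces the Gaussian concentration result on which the original analysis rests. We also prove the curvature bound $L/\gamma$ and the convex case, which the original paper states without proof.

## 1 Introduction

A common way to minimize a non-smooth $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ is to run a first-order method on a smooth surrogate. The resulting rate depends on the curvature of the surrogate and on its distance to $f$. At curvature $L/\mu$, this distance is of order $\mu L\sqrt d$ for randomized smoothing [2], and of order $\mu L$ for the Moreau envelope [3]. The main result of Scaman et al. [1] (Propositions 3 and 4, summarized in their Eq. (4) and Table 1) is that BMR smoothing interpolates between the two.

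In [1], the error bound is reduced to the inequality

$$\mathbb E\big[e^{t\|X\|}\big]\le e^{t^2/2+t\sqrt d},\qquad X\sim\mathcal N(0,I),\quad t\ge0, \tag{1}$$

which is obtained by citing the sub-Gaussianity of $\|X\|$. This citation carries the whole difficulty, since Eq. (1) is itself the error bound for $f=-L\|\cdot\|$ at the origin. The textbook route to it is the logarithmic Sobolev inequality followed by Herbst's argument [4, Chapter 5]. A separate computation in [1] establishes one of the two announced curvature bounds.

The same smoothing has been studied as the solution of a viscous Hamilton–Jacobi equation [5, 6] and under the name *soft Moreau envelope* [7]. The expression of its Hessian through a covariance is well known [1, 7, 8]. For Lipschitz functions, Brigati and Pedrotti [8] bound this Hessian from below using the Brascamp–Lieb inequality and a transport estimate.

This note derives both curvature bounds and the error bound from a single identity (see Table 1). The idea is to estimate the *derivative* of the error with respect to the noise level. This derivative is controlled by a second moment, and the identity bounds that moment in terms of its own square root. No exponential moment has to be estimated, and no auxiliary parameter has to be tuned.

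Table 1: Ingredients needed for each part of the guarantee.

| Statement | Proof in [1] | This note |
|---|---|---|
| Curvature $\le 1/(\alpha\gamma^2)$ | Hessian formula | Hessian formula |
| Curvature $\le L/\gamma$ | Not given | Lemma 1, Cauchy–Schwarz |
| Approximation error | Jensen, Gaussian concentration (cited) | Lemma 1, Cauchy–Schwarz |
| Convex case | Not given | Lengths of intervals (classical) |

The tools are classical. The identity is Stein's integration by parts [9]. Combining it with Cauchy–Schwarz to bound a variance from below is the Cramér–Rao argument (see [10, Appendix A]). Second-moment bounds of this type are standard for log-concave measures [11], and related estimates for this smoothing appear in [5, 12] when $f$ is convex. Integrating a differential inequality for a log-Laplace transform is the scheme of Herbst's argument and of Chatterjee's use of Stein's method [13]. Our contribution is the way these tools are combined, which we have not seen elsewhere. Preservation of convexity is a case of Prékopa's theorem [14]. We include its classical level-set proof (see [15]) to be self-contained, and claim no novelty for that step.

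Section 2 states the identity and the main result, and Section 3 records two consequences for optimization. All proofs are given in full in the supplementary material.

## 2 BMR Smoothing by Integration by Parts

We first fix notation, then state the identity and the guarantee that it implies.

### 2.1 Notation and definitions

Throughout, $\alpha,\gamma,L>0$, the norm is Euclidean, $X\sim\mathcal N(0,I)$, and $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. Differentiability of $f$ is a standing assumption in [1]. We only use that $\nabla f$ exists almost everywhere, which holds for every Lipschitz function by Rademacher's theorem.

A differentiable function $F$ is *$\beta$-upper-smooth* if $F(y)\le F(x)+\nabla F(x)^\top(y-x)+\frac\beta2\|y-x\|^2$ for all $x,y$. It is *$\beta$-smooth* if $\nabla F$ is $\beta$-Lipschitz. For $F$ of class $C^2$, these properties follow respectively from $\nabla^2F\preceq\beta I$ and $-\beta I\preceq\nabla^2F\preceq\beta I$.

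**Definition 1** (BMR smoothing [1]). The BMR smoothing of $f$ is $f_{\gamma,\alpha}(x)=-\frac1\alpha\ln Z(x,\gamma)$, where

$$Z(x,\gamma)=\mathbb E\big[e^{-\alpha f(x+\gamma X)}\big]=(2\pi\gamma^2)^{-d/2}\int_{\mathbb R^d} e^{-\alpha f(y)-\frac{\|y-x\|^2}{2\gamma^2}}\,dy. \tag{2}$$

### 2.2 The biased Gaussian

For fixed $x$ and $\gamma$, let $\mathbb E_q$ denote the expectation when $X$ is instead drawn from the density

$$q(z)\propto e^{-\alpha f(x+\gamma z)-\|z\|^2/2}.$$

We write $G=\nabla f(x+\gamma X)$, so that $\|G\|\le L$.

**Lemma 1.** *For every unit vector $u$ and every $c\in\mathbb R$,*

$$\mathbb E_q\big[(u^\top X-c)\,u^\top X\big]+\alpha\gamma\,\mathbb E_q\big[(u^\top X-c)\,u^\top G\big]=1. \tag{3}$$

### 2.3 The main guarantee

Taking $c=\mathbb E_q[u^\top X]$ in Eq. (3) controls the second derivative of $f_{\gamma,\alpha}$ in the direction $u$. Taking $c=0$ and summing over a basis controls its derivative in $\gamma$. These two choices give the first two items below.

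**Theorem 1** (Propositions 3–4 and Eq. (4) of [1]). *Let $f$ be $L$-Lipschitz and $\beta=\min\big\{\frac L\gamma,\frac1{\alpha\gamma^2}\big\}$.*

1. *The function $f_{\gamma,\alpha}$ is $\beta$-upper-smooth.*
2. *For all $x\in\mathbb R^d$, $\;|f_{\gamma,\alpha}(x)-f(x)|\le\frac{\alpha\gamma^2L^2}2+\gamma L\sqrt d$.*
3. *If $f$ is convex, then $f_{\gamma,\alpha}$ is convex and $\beta$-smooth.*

*In particular, if $\mu>0$ and $\gamma=\min\big\{\mu,\sqrt{\mu/(L\alpha)}\big\}$, then $\beta\le L/\mu$ and*

$$|f_{\gamma,\alpha}(x)-f(x)|\le\mu L\left(\frac12+\sqrt{\frac d{\max\{1,\mu L\alpha\}}}\right). \tag{4}$$

## 3 Consequences for Optimization

Theorem 1 supplies the properties of BMR behind the accelerated rate of [1, Section 3.3]. We add two short complements, neither of which is needed for its proof.

### 3.1 Non-convex objectives

Without convexity, Theorem 1 bounds the curvature only from above. The same computation also bounds it from below.

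**Proposition 1.** *If $f$ is $L$-Lipschitz, then $f_{\gamma,\alpha}$ is $\big(\frac L\gamma+\alpha L^2\big)$-smooth.*

For comparison, the more general Theorem 1.3 of [8] gives $\nabla^2f_{\gamma,\alpha}\succeq-\big(\frac{2L}\gamma+\alpha L^2\big)I$ when $e^{-\alpha f}$ is integrable.

### 3.2 Bias of the sampled gradient

The algorithm of [1] draws independent points $Y_1,\dots,Y_K\sim\mathcal N(x,\gamma^2I)$ and uses the estimator

$$\hat\nabla_K=\frac{\sum_k e^{-\alpha f(Y_k)}\nabla f(Y_k)}{\sum_k e^{-\alpha f(Y_k)}}.$$

The analysis of its bias is the other place where [1] uses concentration. A standard argument for self-normalized importance sampling avoids it (see [16], which also obtains bounds of order $1/K$).

**Proposition 2.** *Let $\sigma_x=\mathrm{std}\big(e^{-\alpha f(x+\gamma X)}\big)/Z(x,\gamma)$. Then*

$$\big\|\mathbb E[\hat\nabla_K]-\nabla f_{\gamma,\alpha}(x)\big\|\le \frac{L\sigma_x}{\sqrt K}.$$

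This implies Proposition 7 of [1] with $c_\varepsilon=1$ for every $\varepsilon>0$.

## 4 Conclusion

The curvature and the approximation error of BMR are both governed by second moments of the biased Gaussian. One integration by parts bounds these moments and recovers the constants of [1] exactly. It also explains the role of the dimension: the curvature involves one direction, whereas the error involves all $d$ of them.

# Supplementary Material

Since $f$ is Lipschitz, $e^{-\alpha f}$ and its difference quotients grow at most exponentially, and the Gaussian weight absorbs this growth. Dominated convergence therefore justifies each differentiation under the integral below. It also shows that $f_{\gamma,\alpha}$ is $C^\infty$ in $x$, by the second form of Eq. (2), and that $f_{\gamma,\alpha}(x)\to f(x)$ as $\gamma\to0$, by the first.

**Proof of Lemma 1.** On every line parallel to $u$, the function $z\mapsto(u^\top z-c)\,q(z)$ is locally Lipschitz and vanishes at infinity. Its derivative in the direction $u$,

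$$\Big(1-(u^\top z-c)\,u^\top\big(z+\alpha\gamma\nabla f(x+\gamma z)\big)\Big)\,q(z),$$

thus has integral zero over $\mathbb R^d$. This is Eq. (3). ∎

**Proof of Theorem 1.**

*Item 1.* Fix a unit vector $u$, and let $c$ and $s^2$ be the mean and variance of $u^\top X$ under $q$. Differentiating the second form of Eq. (2) in $x$ gives

$$\frac{\partial_uZ}{Z}=\frac c\gamma,\qquad \frac{\partial_u^2Z}{Z}=\frac{\mathbb E_q[(u^\top X)^2]-1}{\gamma^2},$$

so that $\partial_u^2\ln Z=(s^2-1)/\gamma^2$. With this choice of $c$, the first term of Eq. (3) is $s^2$. Hence, by Eq. (3) and Cauchy–Schwarz,

$$\partial_u^2f_{\gamma,\alpha}(x)=\frac{1-s^2}{\alpha\gamma^2}=\frac1\gamma\,\mathbb E_q\big[(u^\top X-c)\,u^\top G\big]\le\frac{Ls}\gamma. \tag{5}$$

If $s>1$, this quantity is negative. If $s\le1$, it is at most both $1/(\alpha\gamma^2)$ and $L/\gamma$. Thus $\nabla^2f_{\gamma,\alpha}\preceq\beta I$.

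*Item 2.* Let $r=\mathbb E_q[\|X\|^2]^{1/2}$, so that $|\mathbb E_q[X^\top G]|\le Lr$ by Cauchy–Schwarz. Summing Eq. (3) with $c=0$ over an orthonormal basis gives

$$r^2=d-\alpha\gamma\,\mathbb E_q[X^\top G]\le d+\alpha\gamma Lr.$$

Therefore $r\le\sqrt d+\alpha\gamma L$ (if $r>\sqrt d$, divide by $r$). Differentiating the first form of Eq. (2) in $\gamma$ now gives

$$\big|\partial_\gamma f_{\gamma,\alpha}(x)\big|=\big|\mathbb E_q[X^\top G]\big|\le Lr\le L\sqrt d+\alpha\gamma L^2.$$

Integrating from $0$ to $\gamma$ yields the bound $\gamma L\sqrt d+\alpha\gamma^2L^2/2$.

*Item 3.* By Item 1, only convexity remains to be shown. For a convex function $h:\mathbb R^d\to\mathbb R$ and a coordinate vector $e_i$, let

$$V(x,t)=h(x+\gamma te_i)+\frac{t^2}2,\qquad T_ih(x)=-\ln\int_{\mathbb R}e^{-V(x,t)}\frac{dt}{\sqrt{2\pi}}.$$

The function $V$ is jointly convex. It grows at least quadratically in $t$, because $h$ has an affine minorant, so $T_ih$ is finite. As $\alpha f_{\gamma,\alpha}=T_1\cdots T_d(\alpha f)$, it suffices to show that $T_ih$ is convex.

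Fix $x_0,x_1\in\mathbb R^d$ and $\lambda\in(0,1)$. Let $m_j=\min_tV(x_j,t)$ for $j=0,1$, and let $(x_\lambda,m_\lambda)=(1-\lambda)(x_0,m_0)+\lambda(x_1,m_1)$. For $j\in\{0,\lambda,1\}$, consider the intervals $I_j(v)=\{t:V(x_j,t)\le m_j+v\}$, of length $|I_j(v)|$. By Fubini's theorem,

$$A_j:=\int_{\mathbb R} e^{m_j-V(x_j,t)}\,dt=\int_{\mathbb R}|I_j(v)|\,e^{-v}\,dv.$$

For $v<0$, both $I_0(v)$ and $I_1(v)$ are empty. For $v\ge0$, both are non-empty, and convexity of $V$ gives $I_\lambda(v)\supseteq(1-\lambda)I_0(v)+\lambda I_1(v)$. In either case $|I_\lambda(v)|\ge(1-\lambda)|I_0(v)|+\lambda|I_1(v)|$, so

$$A_\lambda\ge(1-\lambda)A_0+\lambda A_1\ge A_0^{1-\lambda}A_1^\lambda.$$

Since $T_ih(x_j)=m_j-\ln A_j+\ln\sqrt{2\pi}$, this is the convexity of $T_ih$.

*Choice of $\gamma$.* For $\gamma=\min\{\mu,\sqrt{\mu/(L\alpha)}\}$, one of $L/\gamma$ and $1/(\alpha\gamma^2)$ equals $L/\mu$, so $\beta\le L/\mu$. Moreover, $\alpha\gamma^2\le\mu/L$ and $\gamma=\mu/\sqrt{\max\{1,\mu L\alpha\}}$, so Item 2 gives Eq. (4). ∎

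**Proof of Proposition 1.** The equalities in Eq. (5) and Cauchy–Schwarz give $|\partial_u^2f_{\gamma,\alpha}(x)|\le Ls/\gamma$ and $s^2\le1+\alpha\gamma Ls$. As in Item 2, the second inequality forces $s\le1+\alpha\gamma L$. Substituting into the first proves the claim. ∎

**Proof of Proposition 2.** The variable $W=\frac1{KZ}\sum_ke^{-\alpha f(Y_k)}$ has mean $1$ and variance $\sigma_x^2/K$. Differentiating the first form of Eq. (2) in $x$ gives $\nabla f_{\gamma,\alpha}(x)=\mathbb E_q[G]=\mathbb E[W\hat\nabla_K]$. As $\hat\nabla_K$ is a convex combination of gradients of $f$, its norm is at most $L$. Hence

$$\big\|\mathbb E[\hat\nabla_K]-\nabla f_{\gamma,\alpha}(x)\big\|=\big\|\mathbb E[(1-W)\hat\nabla_K]\big\|\le L\,\mathbb E|1-W|\le\frac{L\sigma_x}{\sqrt K}.\qquad∎$$
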